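# The Exact Price of Functional Privacy for Sampled Statistics of Distributed Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $d$ rational-valued empirical averages of a finite-alphabet database of $n$ rows are estimated from $m$ secretly sampled rows, and that the distribution of the estimate may depend on the database only through the exact averages. We show that, as $m\to\infty$ with $m/n\to0$, the least worst-case mean squared error per average is $(\Gamma+o(1))/m$. The constant $\Gamma$ is determined by the smallest matrices that dominate all covariances compatible with a given mean. It is attained with perfect privacy, and tolerating vanishing leakage does not reduce it. For $k$ databases with entries $\pm1$, the $k$ individual means have $\Gamma=k$, whereas all $\binom k2$ pairwise correlations together have only $\Gamma\sim k/2$. Estimators that privatize one row at a time need a constant of order $k^2$ for these correlations.

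## I. Introduction

We study $k$ parties holding aligned databases of $n$ entries each, and an analyst who wants several normalized sum-type functions
$$f_i(\mathbf x)=\frac1n\sum_{l=1}^n\phi_i(x_{1,l},\dots,x_{k,l}),\qquad i=1,\dots,d .$$
Wang, Rane, Ishwar and Sun [1] compute such functions securely with vanishing communication cost by evaluating them on $m\ll n$ random rows. They also observe that the sample average is generally not *functionally private* in the sense of Feigenbaum et al. [2], even if the sampling locations are hidden. Its distribution reveals more than the exact answer does, for instance the variance of $\phi_i$. They therefore adopt a weaker notion of privacy.

We keep the strong notion and ask: *how much accuracy is lost when a sample must reveal nothing beyond the exact statistics?*

For one statistic, nothing is lost in the worst case. Round each sampled value at random to an endpoint of its range, preserving its mean, and average the results. This device is known in statistics [3] and is used in private approximation protocols [4], [5]. For $d$ statistics it fails, because rounded values from the same row are correlated in a way that depends on the data. Giving each statistic its own rows restores privacy but multiplies the mean squared error by $d$. The question is thus how far statistics can share a sample.

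Our main result answers this exactly, for every rational family of statistics on a finite alphabet, in the regime $m\to\infty$, $m/n\to0$ of [1]. The error covariance of a private estimator must be the same for all databases with the same statistics. It must therefore dominate the sampling covariance of each of them. We prove that this is the only obstruction, even when privacy is required to be perfect.

A natural estimator adds Gaussian noise to the sample average so as to raise its covariance to a dominating matrix. This leaks through higher moments and through atypical samples. We instead construct a *signed* density that is exactly private and, on typical samples, very close to that Gaussian. Averaging over the order of the sample makes its negative part tiny for every sample. A data-independent correction then turns it into a probability density.

The closest results we know concern different constraints. In differential privacy, Edmonds, Nikolov and Ullman [6] and Nikolov and Tang [7] characterize error by factorization norms and enclosing ellipsoids. Our converse shares their idea of treating the error covariance as a feasible matrix. Our constant is the squared factorization norm for symmetric families, but only databases with equal means are compared, and in general it can be much smaller. In quantum estimation, outcome statistics cannot depend on how a mixed state is decomposed into pure states. There the Holevo bound [8] is attained by collective measurements [10], which can beat separate ones [9], [11]. Our theorem is an analogue for an arbitrary polytope of means, and we borrow the two-stage scheme used in [9]. Bernoulli factories [12] also produce exact functions of unknown means, from separate coins. The product in our signed density is familiar from McLeish's central limit theorem [13]. We know of no earlier determination of the accuracy attainable for several statistics under functional privacy.

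## II. Problem Formulation

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ be the finite alphabet of a row. Let $\phi=(\phi_1,\dots,\phi_d):\mathcal X\to\mathbb Q^d$ be nonconstant, and let $f=(f_1,\dots,f_d)$. We write $r$ for the dimension of $\operatorname{conv}\phi(\mathcal X)$, so that $1\le r\le d$.

*Cost:* An *$m$-sample estimator* is a randomized algorithm that reads at most $m$ rows of $\mathbf x\in\mathcal X^n$, possibly adaptively, and outputs $\hat F\in\mathbb R^d$. The locations read are not part of the output.

*Accuracy:* Its distortion is $\max_{\mathbf x}\max_i E[(\hat F_i-f_i(\mathbf x))^2]$. We use squared error in place of the absolute error of [1]. Our upper bounds pass to absolute error by Jensen's inequality.

*Privacy:* It has *leakage* at most $\epsilon$ if, whenever $f(\mathbf x)=f(\mathbf x')$, its output distributions on $\mathbf x$ and $\mathbf x'$ are within $\epsilon$ in total variation. Leakage zero is perfect functional privacy.

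Let $D_\epsilon(m,n)$ be the infimum of the distortion over $m$-sample estimators with leakage at most $\epsilon$.

For a distribution $P$ on $\mathcal X$, let $\Sigma_P$ be the covariance matrix of $\phi$. For $\mu\in\operatorname{conv}\phi(\mathcal X)$, call a symmetric matrix $V$ *feasible at $\mu$* if
$$V\succeq\Sigma_P\quad\text{for every }P\text{ with }E_P\phi=\mu .$$
Define
$$\Gamma(\mu)=\min_{V\text{ feasible at }\mu}\ \max_iV_{ii},\qquad \Gamma=\sup_\mu\Gamma(\mu).$$
Without privacy, the corresponding constant is
$$\Gamma_0=\max_{P,i}\operatorname{Var}_P\phi_i=\tfrac14\max_i(\max\phi_i-\min\phi_i)^2 .$$

## III. Main Results

**Theorem 1.** *There is an absolute constant $\alpha$, and for each $\phi$ a constant $C_\phi$, with the following property. If $0<\eta\le1/2$ and $m\ge(r/\eta)^\alpha$, then for all $n$ and all $\epsilon\in[0,1]$,*
$$(1-\eta)\Gamma-\frac{C_\phi}{\eta}\Big(\epsilon+\frac mn\Big)\ \le\ m\,D_\epsilon(m,n)\ \le\ (1+\eta)\Gamma .$$

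*Proof.* The estimator is given in Section V. See Appendix A for its analysis and for the lower bound. ∎

The threshold on $m$ is polynomial in the number of statistics. It does not involve the alphabet size, which is typically exponential in $k$. We have not optimized $\alpha$.

**Corollary 1.** *Fix $\phi$. If $m\to\infty$, $m/n\to0$ and $\epsilon\to0$ (in particular, if $\epsilon=0$), then $mD_\epsilon(m,n)\to\Gamma$.*

*Proof.* Take the limit in Theorem 1, and then let $\eta\to0$. ∎

The ratio $\Gamma/\Gamma_0$ is therefore the factor by which functional privacy increases the required sample. To evaluate it, recall that the factorization norm $\gamma_2(\Phi)$ is the minimum, over factorizations $\Phi=LR$, of the largest row norm of $L$ times the largest column norm of $R$. For $x\in\{\pm1\}^k$, put $\chi_A(x)=\prod_{j\in A}x_j$.

**Theorem 2.**

(a) *Every $\phi$ satisfies $\Gamma_0\le\Gamma\le\min\{r,|\mathcal X|-r\}\,\Gamma_0$. In particular, $\Gamma=\Gamma_0$ for a single statistic and for the full joint type.*

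(b) *If $\phi(\mathcal X)=-\phi(\mathcal X)$, then $\Gamma=\gamma_2(\Phi)^2$, where $\Phi=(\phi_i(x))_{i,x}$.*

(c) *Let $\mathcal X=\{\pm1\}^k$, and let $\phi$ consist of all $\chi_A$ with $1\le|A|\le\ell$, where $\ell\le k$. These determine the marginal tables of order $\ell$. Then $\Gamma=\Theta_\ell(k^{\lceil\ell/2\rceil})$, and $\Gamma=k$ when $\ell=1$.*

(d) *Let $\mathcal X=\{\pm1\}^k$, and let $\phi$ consist of the products $x_ix_j$ with $i<j$. Then $\Gamma\le k/2$, with equality if a Hadamard matrix of order $k$ exists. As $k\to\infty$, $\Gamma\sim k/2$.*

*Proof.* See Appendix B. ∎

In (c) and (d), $\Gamma_0=1$. For individual means, splitting the sample is asymptotically optimal. For pairwise correlations it loses a factor asymptotic to $k$, and the next theorem shows that a loss of this order is unavoidable when rows are privatized separately.

Call an estimator *rowwise* if it samples with replacement, passes each sampled row through a channel with finitely many outputs, and computes $\hat F$ from the channel outputs. Each channel may depend on earlier outputs. Its transition probabilities must be affine functions of $\phi(\text{row})$, so that it is functionally private by itself.

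**Theorem 3.** *For the families in Theorem 2(c), and in Theorem 2(d) with $\ell=2$, let $m\ge d^3$ and let $n$ be sufficiently large in terms of $k$ and $m$. The least distortion of a rowwise $m$-sample estimator is $\Theta_\ell(d/m)=\Theta_\ell(k^\ell/m)$.*

*Proof.* See Appendix C. ∎

## IV. Dominating Matrices and a Signed Density

Throughout the proof of Theorem 1, set $s=\eta/10$. By taking $\alpha$ large, we may assume
$$s\le\tfrac1{20},\qquad r\le m^{0.01},\qquad 1/s\le m^{0.01},\qquad m\text{ exceeds an absolute constant}.\tag{1}$$
Vector norms are Euclidean.

### A. Choosing the Covariance

We first pass to well-conditioned coordinates. Put $B=3\sqrt r$.

**Lemma 1.** *There are a distribution $Q$ of full support, a map $\psi:\mathcal X\to\mathbb R^r$, scalars $b_i$, and vectors $c_i$ spanning $\mathbb R^r$, such that*
$$\phi_i=b_i+\langle c_i,\psi\rangle,\qquad E_Q\psi=0,\qquad \operatorname{Cov}_Q\psi=I,\qquad |c_i|^2\le\Gamma .$$
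*The set $\Theta=\operatorname{conv}\psi(\mathcal X)$ contains $0$ and has diameter at most $B$.*

Since the $c_i$ span $\mathbb R^r$, the means of $\phi$ and $\psi$ determine each other. The next lemma gives a dominating matrix that remains valid when the mean is known only roughly.

**Lemma 2.** *For each $\theta\in\Theta$ there is a matrix $V_\theta\succeq sI$ such that $c_i^TV_\theta c_i\le(1+4s)\Gamma$ for all $i$, and*
$$E_P[(\psi-\theta)(\psi-\theta)^T]\preceq(1-s)V_\theta\quad\text{whenever }|E_P\psi-\theta|\le s/B .$$

*Proof of Lemmas 1 and 2.* See Appendix D. ∎

### B. A Substitute for Gaussian Noise

Let $\rho=m^{1/8}$, $Z=[-m,m]^r$ and $\nu_0=\exp(-m^{1/6})$. For $v_1,\dots,v_N\in\mathbb R^r$, define
$$p(z)=\frac1{(2\pi)^r}\int_{|\xi|\le\rho}e^{-\mathrm i\langle\xi,z\rangle-|\xi|^2/2}\prod_{j=1}^N\big(1+\mathrm i\langle\xi,v_j\rangle\big)\,d\xi .\tag{2}$$
This function is real, because replacing $\xi$ by $-\xi$ conjugates the integrand. It may be negative. Its essential property is that it is affine in each $v_j$ separately.

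**Lemma 3.** *Assume (1), $N\le m$, and $|v_j|\le m^{-0.45}$ for all $j$. Put $a=\sum_jv_j$ and $S=\sum_jv_jv_j^T$.*

(i) *For all $z$, $|p(z)|\le\exp(m^{0.35})$.*

(ii) *If $S\preceq(1-s)I$, and $g$ is the density of $\mathcal N(a,I-S)$, then*
$$|p(z)-g(z)|\le m^{-1/20}g(z)+\nu_0\ \text{ for all }z,\qquad\Big|\int_Zp-1\Big|\le\nu_0 .$$

*Proof.* See Appendix E. ∎

## V. Protocols

### A. The Estimator

Put $M=r\lfloor sm/r\rfloor$ and $N=m-M$. We define two objects for an ordered sample $y=(y_1,\dots,y_m)\in\mathcal X^m$.

The first is a random *pilot* $\vartheta$. Divide the first $M$ rows into $r$ equal groups. In group $j$, replace each row by an independent value $\pm B$ whose mean is the $j$th coordinate of $\psi(\text{row})$, and average over the group. Let $\vartheta$ be the point of $\Theta$ nearest to the resulting vector. It lies in a fixed set $\Lambda$ of at most $(m+1)^r$ points. Write $\kappa_y(\vartheta)$ for its probability mass function.

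The second is the function $p_{\vartheta,y}$ obtained from (2) with
$$v_j=N^{-1/2}V_\vartheta^{-1/2}\big(\psi(y_{M+j})-\vartheta\big),\qquad j=1,\dots,N .$$

Equip $\Omega=\Lambda\times Z$ with the product of counting and Lebesgue measure, and put $\nu=2\nu_0$. The estimator has three steps.

1. Draw $m$ locations independently and uniformly, and let $y$ be the rows found there.
2. Let $\bar q_y(\vartheta,z)$ be the average of $\kappa_y(\vartheta)p_{\vartheta,y}(z)$ over all $m!$ reorderings of $y$. Set
$$w_y=(1-m^{-2})(\bar q_y+\nu).$$
3. Draw $(\vartheta,z)\in\Omega$ with sub-probability density $w_y$, and output
$$\hat F_i=b_i+\big\langle c_i,\ \vartheta+N^{-1/2}V_\vartheta^{1/2}z\big\rangle .$$
With the remaining probability, output $\hat F_i=b_i$ for all $i$.

Appendix A shows that $w_y$ is a sub-probability density for every $y$.

### B. Secure Computation for an Analyst

The estimator can be run in the client setting of [1, Sec. V-B], extended to $k\ge2$ data holders.

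**Corollary 2.** *Fix $\phi$. Let $k\ge2$ semi-honest data holders and a semi-honest analyst without input be joined by private pairwise channels. There are protocols, with $m\to\infty$ as $n\to\infty$, that use $o(n)$ bits and give the analyst an estimate of distortion at most $(\Gamma+o(1))/m$. The distribution of the analyst's view depends only on $f(\mathbf x)$. Any coalition consisting of at most $k/2$ data holders learns nothing about the other databases.*

*Proof.* The first holder draws the locations and sends them to the other holders only. The law of $\hat F$ given $y$ depends only on the type of $y$. For each of the at most $(m+1)^{|\mathcal X|}$ types, the first holder draws an output, clips each coordinate to the interval $[\min\phi_i,\max\phi_i]$, and rounds it to a multiple of $1/m$. This post-processing preserves privacy and adds $o(1/m)$ to the distortion.

A circuit of size polynomial in $m$ computes the sample type and selects the corresponding table entry. The $k+1$ parties evaluate it by the protocol of [15], which is perfectly private against any minority, with output to the analyst alone. The cost is $O(m\log n)+\operatorname{poly}(m)$ bits. Take $m=\lceil\log n\rceil$, and let $\eta\to0$ slowly. ∎

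No guarantee is claimed against the analyst colluding with a holder, since the holders know the locations.

## VI. Concluding Remarks

Functional privacy is compatible with sampling for every finite family of rational sum-type functions. For hidden samples and squared error, its asymptotic price is exactly $\Gamma/\Gamma_0$. The price need not grow with the information requested: by Theorem 2, the whole joint type of $k$ binary databases has price $1$, while their $k$ means have price $k$.

Our lower bounds count rows read, not bits exchanged. We have not determined the optimal distortion below the polynomial threshold of Theorem 1, and we make no claim that the estimator is computationally efficient when $d$ grows.

## References

[1] Y. Wang, S. Rane, P. Ishwar and W. Sun, "Unconditionally secure computation on large distributed databases with vanishing cost," arXiv:1010.0670.

[2] J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss and R. Wright, "Secure multiparty computation of approximations," *ACM Trans. Algorithms*, 2006.

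[3] K. Schlag, "How to attain minimax risk with applications to distribution-free nonparametric estimation and testing," EUI Working Paper ECO 2007/04.

[4] P. Indyk and D. Woodruff, "Polylogarithmic private approximations and efficient matching," *TCC*, 2006.

[5] D. Woodruff, "Near-optimal private approximation protocols via a black box transformation," *STOC*, 2011.

[6] A. Edmonds, A. Nikolov and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," arXiv:1911.08339.

[7] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," *ITCS*, 2024.

[8] A. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory*, 1982.

[9] R. Gill and S. Massar, "State estimation for large ensembles," *Phys. Rev. A*, 2000.

[10] Y. Yang, G. Chiribella and M. Hayashi, "Attaining the ultimate precision limit in quantum state estimation," arXiv:1802.07587.

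[11] A. Das et al., "Holevo Cramér–Rao bound: How close can we get without entangling measurements?" arXiv:2405.09622.

[12] R. Paes Leme and J. Schneider, "Multiparameter Bernoulli factories," *Ann. Appl. Probab.*, 2023.

[13] D. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, 1974.

[14] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[15] M. Ben-Or, S. Goldwasser and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," *STOC*, 1988.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[17] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Ann. Probab.*, 1980.

[18] R. Gill and B. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

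[19] N. Alon, L. Babai and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, 1986.

[20] R. O'Donnell, *Analysis of Boolean Functions*, 2014.

## Appendix A: Proof of Theorem 1

### A. Upper Bound

*Atypical orderings.* Let $\bar\psi_2$ be the average of $\psi$ over the last $N$ rows. Call $(y,\vartheta)$ *good* if $|\bar\psi_2-\vartheta|\le s/B$. We claim that, for every fixed sample placed in uniformly random order, with $\vartheta$ then drawn as the pilot,
$$\Pr[\text{not good}]\le e^{-\sqrt m}.\tag{3}$$

Let $\bar\psi\in\Theta$ be the average over the whole sample, and let $t=s/(3B\sqrt r)$. In each coordinate, consider three differences:

- the group average minus $\bar\psi$;
- the rounded group average minus the group average;
- $\bar\psi_2-\bar\psi$.

Hoeffding's inequality holds with or without replacement [16]. It shows that each difference exceeds $t$ in absolute value with probability at most $2\exp(-(M/r)t^2/(2B^2))$. The exponent has magnitude $\Omega(s^3m/r^4)=\Omega(m^{0.93})$. If none of these $3r$ events occurs, then $|\bar\psi_2-\vartheta|\le3t\sqrt r=s/B$, because projection onto $\Theta$ does not increase the distance to $\bar\psi$. This proves (3).

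*The estimator is well defined.* For all $y$ and $\vartheta$ we have $|v_j|\le B/\sqrt{sN}\le m^{-0.45}$. Put
$$T=\frac1N\sum_{j>M}(\psi(y_j)-\vartheta)(\psi(y_j)-\vartheta)^T .$$
For a good pair, Lemma 2 applied to the type of the last $N$ rows gives $T\preceq(1-s)V_\vartheta$. Hence $S=V_\vartheta^{-1/2}TV_\vartheta^{-1/2}\preceq(1-s)I$, and Lemma 3(ii) applies. Denote its Gaussian density by $g_{\vartheta,y}$.

Let $G_y(\vartheta,z)\ge0$ be the average over reorderings of $\kappa_y(\vartheta)\mathbf 1_{\rm good}\,g_{\vartheta,y}(z)$. By (3) and Lemma 3(i), the pairs that are not good contribute at most $\exp(m^{0.35}-\sqrt m)$ to $|\bar q_y|$ at each point. The measure of $\Omega$ satisfies $|\Omega|\le\exp(m^{0.02})$. Thus, for every $y$,
$$|\bar q_y-G_y|\le m^{-1/20}G_y+\nu,\qquad\Big|\int_\Omega\bar q_y-1\Big|\le\nu .\tag{4}$$
The first inequality gives $w_y\ge0$. Since $\nu(1+|\Omega|)\le m^{-2}$, the second gives $1-2m^{-2}\le\int w_y\le1$.

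*Privacy.* The sampled rows are i.i.d. with law $P$, the type of the database. Let $\theta=E_P\psi$, which is determined by $f(\mathbf x)$.

For fixed $(\vartheta,z)$, the factor $\kappa_y(\vartheta)$ is separately affine in $\psi(y_1),\dots,\psi(y_M)$. The factor $p_{\vartheta,y}(z)$ is separately affine in the remaining $\psi(y_j)$. The expectation of their product is therefore obtained by replacing every $\psi(y_j)$ with $\theta$. The same holds after any reordering. Consequently $E\,w_y(\vartheta,z)$ depends only on $\theta$, and so does the probability of the default output. The leakage is exactly zero.

*Distortion.* Fix $i$ and write $c=c_i$. The squared error is at most $m^2\Gamma$ everywhere on $\Omega$, and at most $B^2\Gamma$ for the default output. By (4), $w_y\le(1+s)G_y+2\nu$. The term $2\nu$ and the default output together contribute at most
$$2\nu|\Omega|m^2\Gamma+2m^{-2}B^2\Gamma\le s\Gamma/m .$$

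To evaluate the contribution of $G_y$, we may omit the reordering, since the sample is exchangeable. If $z$ has density $g_{\vartheta,y}$, then $\vartheta+N^{-1/2}V_\vartheta^{1/2}z$ has mean $\bar\psi_2$ and covariance $(V_\vartheta-T)/N$. Extending the integral from $Z$ to $\mathbb R^r$, the contribution is at most
$$E\Big[\mathbf 1_{\rm good}\Big(\langle c,\bar\psi_2-\theta\rangle^2+\frac{c^T(V_\vartheta-T)c}{N}\Big)\Big].\tag{5}$$

Let $\sigma^2=\operatorname{Var}_P\phi_i$. Then $E\langle c,\bar\psi_2-\theta\rangle^2=\sigma^2/N$. The pilot is independent of the last $N$ rows, so $E[c^TTc]\ge\sigma^2$. Also $c^TTc\le B^2\Gamma$, so (3) gives
$$E[\mathbf 1_{\rm good}\,c^TTc]\ge\sigma^2-B^2\Gamma e^{-\sqrt m}.$$
The two occurrences of $\sigma^2$ cancel, and Lemma 2 bounds (5) by $(1+5s)\Gamma/N$. Since $N\ge(1-s)m$,
$$mD_0(m,n)\le\Big(\frac{(1+s)(1+5s)}{1-s}+s\Big)\Gamma\le(1+10s)\Gamma=(1+\eta)\Gamma .$$

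### B. Lower Bound

Here $O_\phi$ hides constants depending only on $\phi$. By enlarging $C_\phi$, we may assume that $m\le n$ and that $ns$ exceeds a large constant depending on $\phi$, since otherwise the claimed bound is nonpositive. Take an estimator with leakage at most $\epsilon$ and distortion $D$. We may assume that $D\le\Gamma/m$ and that it reads exactly $m$ distinct rows. Fix a mean $\mu$ of $\phi$, and let $\theta$ be the corresponding mean of $\psi$.

*Families with a common mean.* Put $H=3\pi\sqrt{r/(sm)}$. Give $h\in[-H,H]^r$ the prior density
$$\lambda(h)=\prod_{j}H^{-1}\cos^2\big(\pi h_j/(2H)\big).$$
Its Fisher information matrix is $(\pi/H)^2I=(sm/(9r))I$.

For any $P$ with $E_P\psi=\theta$, let $P^\circ=(1-s)P+sQ$. Under $P^\circ$, the mean of $\psi$ is $\theta^\circ=(1-s)\theta$, and its covariance $C$ satisfies
$$(1-s)\operatorname{Cov}_P\psi+sI\preceq C\preceq9rI .$$
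Define
$$P_h=P^\circ\cdot\big(1+\langle C^{-1}h,\psi-\theta^\circ\rangle\big).$$
By (1), the inner product has absolute value at most $\sqrt rHB/s\le s$. So $P_h$ is a distribution, all its masses are at least $s\min Q/2$, and $E_{P_h}\psi=\theta^\circ+h$. In particular, $\mu_h=E_{P_h}\phi$ does not depend on the choice of $P$.

Clip the $i$th output coordinate to the interval with center $(\mu_0)_i$ and radius $\sqrt{\Gamma r}H$. This interval contains every $(\mu_h)_i$. Clipping therefore increases neither the leakage nor the error relative to $\mu_h$. Each coordinate of that error is now at most $\Delta=2\sqrt{\Gamma r}H$, where $\Delta^2=O_\phi(1/(sm))$.

*Passing to independent rows.* Let $W$ be the channel on $\mathcal X^m$ obtained by answering the estimator's $j$th query with the $j$th input symbol. On a uniformly permuted database, the estimator applies $W$ to $m$ draws without replacement. By [17, Thm. 4], these draws are within total variation $|\mathcal X|m/n$ of $m$ draws with replacement.

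Let $P$ and $P'$ both have $\psi$-mean $\theta$. The vector $P'_h-P_h$ lies in the subspace
$$\Big\{u\in\mathbb R^{\mathcal X}:\ \sum_xu(x)=0,\ \sum_xu(x)\phi(x)=0\Big\},$$
which has an integer basis because $\phi$ is rational. Choose an $n$-type $\tilde P$ within $O_\phi(1/n)$ of $P_h$. Choose an integer vector $u$ in this subspace within $O_\phi(1)$ of $n(P'_h-P_h)$. Then $\tilde P'=\tilde P+u/n$ is within $O_\phi(1/n)$ of $P'_h$. It is nonnegative by our assumption on $ns$, so it is an $n$-type with exactly the same statistics as $\tilde P$.

It follows that the outputs of $W$ under $P_h^{\otimes m}$ and $(P'_h)^{\otimes m}$ are within $\epsilon'=\epsilon+O_\phi(m/n)$ in total variation. Let
$$\mathcal E_P=E\big[(\hat F-\mu_h)(\hat F-\mu_h)^T\big],$$
where $h\sim\lambda$ and $\hat F$ is the output of $W$ under $P_h^{\otimes m}$. We obtain
$$\mathcal E_{P'}\preceq\mathcal E_P+\epsilon'd\Delta^2I,\qquad(\mathcal E_P)_{ii}\le D+O_\phi\big(1/(sn)\big).\tag{6}$$
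For the second inequality, compare with a permuted database of type $\tilde P$. Moving the target by $O_\phi(1/n)$ adds $O_\phi(1/n)$ to the mean squared error, and changing the sampling law adds $O_\phi(m/n)\Delta^2$.

*The information inequality.* We apply the van Trees argument [18] in each direction. For $a\in\mathbb R^d$, put $c=\sum_ia_ic_i$ and $v=Cc$. Let $U$ be the derivative of $\log(\lambda(h)P_h^{\otimes m}(y))$ with respect to $h$ in the direction $v$. Since $\lambda$ vanishes on the boundary, integration by parts gives
$$E[\langle a,\hat F-\mu_h\rangle U]=\langle c,v\rangle=c^TCc .$$
The prior score and the scores of the individual rows are orthogonal, so
$$E\,U^2\le\frac{m\,v^TC^{-1}v}{1-s}+\frac{sm}{9r}|v|^2\le m\Big(\frac1{1-s}+s\Big)c^TCc .$$
Now use Cauchy–Schwarz and $c^TCc\ge(1-s)a^T\Sigma_Pa$. This yields
$$m\,\mathcal E_P\succeq(1-3s)\Sigma_P\tag{7}$$
for every $P$ with $E_P\phi=\mu$.

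Fix one such $P$. By (6), and by (7) applied to each $P'$, the matrix
$$m(\mathcal E_P+\epsilon'd\Delta^2I)/(1-3s)$$
is feasible at $\mu$. Bounding its diagonal by (6) gives
$$(1-3s)\Gamma(\mu)\le mD+O_\phi\big((\epsilon+m/n)/s\big).$$
Taking the supremum over $\mu$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

(a) Feasibility gives $V_{ii}\ge\operatorname{Var}_P\phi_i$, so $\Gamma\ge\Gamma_0$.

The distribution $Q_0$ of Appendix D satisfies $(\phi(x)-\mu')(\phi(x)-\mu')^T\preceq r\Sigma_{Q_0}$ for every $x$, where $\mu'=E_{Q_0}\phi$. Hence $r\Sigma_{Q_0}$ is feasible at every mean, and $\Gamma\le r\Gamma_0$.

The distributions with mean $\mu$ form a polytope of some dimension $e\le|\mathcal X|-1-r$. Let $P^*$ be its centroid. If $e\ge1$, the Minkowski–Radon centroid inequality says that $P^*-(P-P^*)/e$ belongs to the polytope whenever $P$ does. Thus $P\le(e+1)P^*$ pointwise, which is also true for $e=0$. So $(e+1)\Sigma_{P^*}$ is feasible at $\mu$, and $\Gamma\le(|\mathcal X|-r)\Gamma_0$.

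(b) Consider distributions that put equal mass on two opposite values of $\phi$. They show that a matrix feasible at $0$ satisfies $V\succeq\phi(x)\phi(x)^T$ for all $x$. Conversely, any such $V$ is feasible at every mean. The condition says that $\Phi=V^{1/2}R$ for some $R$ with columns of norm at most one. In the other direction, any factorization $\Phi=LR$ with such an $R$ yields the feasible matrix $V=LL^T$. Minimizing the largest diagonal entry gives $\gamma_2(\Phi)^2$.

(c), (d) *Lower bounds.* Suppose that $P$ is supported on at most $L$ points and gives all $d$ statistics mean zero. Let $V$ be feasible at $0$. Multiplying the row coordinatewise by $u\in\{\pm1\}^k$ keeps the means zero and conjugates $\Sigma_P$ by $E_u=\operatorname{diag}(\chi_A(u))$. Hence $E_uVE_u\succeq\Sigma_P$. Averaging over $u$ shows that the diagonal part of $V$ dominates $\Sigma_P$. The latter has trace $d$ and rank at most $L-1$, so
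$$\Gamma\ge d/(L-1).\tag{8}$$

For (c), there are $\ell$-wise independent uniform signs supported on $L=O_\ell(k^{\lfloor\ell/2\rfloor})$ points [19]. When $\ell=1$ we can take $L=2$. For (d), use the uniform distribution on the rows of a Hadamard matrix of order $k'\ge k$, restricted to $k$ columns. Then (8) gives $\Gamma\ge k(k-1)/(2(k'-1))$. Paley's matrices of order $p+1$, for primes $p\equiv3\pmod4$, allow $k'\sim k$.

*Upper bounds.* For (d), write $a_{ji}=a_{ij}$. By Cauchy–Schwarz,
$$\Big(\sum_{i<j}a_{ij}x_ix_j\Big)^2\le\frac k4\sum_i\Big(\sum_{j\ne i}a_{ij}x_j\Big)^2 .$$
The expectation of the right side is a quadratic form in $a$ that depends on $P$ only through the pairwise correlations $\mu$. Its matrix is therefore feasible at $\mu$, and every diagonal entry equals $k/2$.

For (c), partition each $A$ as $A'\cup A''$ with $|A'|=\lceil|A|/2\rceil$. There are at most $b=\sum_{j=1}^{\lceil\ell/2\rceil}\binom kj$ possible sets $A'$. Hence
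$$\Big(\sum_Aa_A\chi_A\Big)^2\le b\sum_U\Big(\sum_{A:\,A'=U}a_A\chi_{A''}\Big)^2 .$$
The right side has degree at most $2\lfloor\ell/2\rfloor\le\ell$, so its expectation is again determined by $\mu$. This gives a feasible matrix with diagonal entries $b$. For $\ell=1$ we have $b=k$. ∎

## Appendix C: Proof of Theorem 3

Giving each statistic $\lfloor m/d\rfloor$ rows of its own achieves distortion at most $2d/m$.

For the lower bound, clip the outputs to $[-1,1]$. Let $P_h=2^{-k}(1+\langle h,\phi\rangle)$ for $h\in[-1/(2d),1/(2d)]^d$. This distribution has mean $h$ and is at least half the uniform distribution at every point.

Consider one output of one channel, with probability $w(x)=w_0+\langle\beta,\phi(x)\rangle\ge0$. Polynomials of degree at most $\ell$ on the uniform cube satisfy $\|w\|_4\le3^{\ell/2}\|w\|_2$ [20, Ch. 9]. By Hölder's inequality,
$$|\beta|\le\|w\|_2\le3^\ell\|w\|_1=3^\ell w_0 .$$
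Under $P_h$ this output has probability $w_0+\langle\beta,h\rangle\ge w_0/2$. It therefore contributes at most $2\cdot9^\ell w_0$ to the trace of the Fisher information. The numbers $w_0$ sum to one over the outputs. By the chain rule, the whole sequence of outputs has Fisher information of trace at most $2\cdot9^\ell m$.

Use the product cosine prior of Appendix A, which here has information $4\pi^2d^2$ per coordinate. Some coordinate has prior-averaged Fisher information at most $2\cdot9^\ell m/d$. By the van Trees inequality, its Bayes mean squared error is at least
$$\big(2\cdot9^\ell m/d+4\pi^2d^2\big)^{-1}=\Omega_\ell(d/m),$$
since $m\ge d^3$. Replacing $P_h$ by a nearest $n$-type changes this error by $O_k(m/n)$, which is negligible for large $n$. ∎

## Appendix D: Proofs of Lemmas 1 and 2

*Lemma 1.* We use the optimal design argument of [14]. Write $\phi$ as an injective affine image of a map $\psi$ into $\mathbb R^r$. Let $Q_0$ maximize $\det\operatorname{Cov}\psi$, and normalize $\psi$ to have mean $0$ and covariance $I$ under $Q_0$.

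The covariance under $(1-t)Q_0+t\delta_x$ is $(1-t)(I+t\psi(x)\psi(x)^T)$. Differentiating its log-determinant at $t=0$ gives $|\psi(x)|^2\le r$.

Let $Q$ be the equal mixture of $Q_0$ and the uniform distribution. Its covariance dominates $I/2$. Renormalizing $\psi$ with respect to $Q$ therefore gives diameter at most $2\sqrt{2r}\le B$. Finally, $|c_i|^2=\operatorname{Var}_Q\phi_i\le\Gamma$. ∎

*Lemma 2.* Let $V$ be an optimal feasible matrix at the mean of $\phi$ corresponding to $(1-s)\theta\in\Theta$. Define a quadratic form on $\mathbb R^r$ by
$$c^TUc=\min\Big\{a^TVa:\ \sum_ia_ic_i=c\Big\}.$$
Then $c_i^TUc_i\le\Gamma$. Moreover, $U$ dominates the covariance of $\psi$ under every distribution with $\psi$-mean $(1-s)\theta$. Put
$$V_\theta=\frac U{(1-s)^2}+\frac{sI}{1-s}.$$
The first two assertions follow from $s\le1/20$ and $|c_i|^2\le\Gamma$.

Suppose that $\theta'=E_P\psi$ satisfies $|\theta'-\theta|\le s/B$, and let $h=(1-s)(\theta-\theta')/s$. Since $|h|\le1/B$, the function $Q\cdot(1+\langle h,\psi\rangle)$ is a distribution, and its $\psi$-mean is $h$. Mix it, with weight $s$, with $P$. The mixture has mean $(1-s)\theta$, and its covariance dominates $(1-s)\operatorname{Cov}_P\psi$. Hence $\operatorname{Cov}_P\psi\preceq U/(1-s)$. Adding $(\theta'-\theta)(\theta'-\theta)^T\preceq sI$ proves the last assertion. ∎

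## Appendix E: Proof of Lemma 3

The inequality $|1+\mathrm it|\le e^{t^2/2}$ for real $t$ bounds the product in (2) by $\exp(\xi^TS\xi/2)$. On $|\xi|\le\rho$ we have $\xi^TS\xi\le\rho^2m^{0.1}=m^{0.35}$. This proves (i).

For (ii), put $J=I-S$, so that $sI\preceq J\preceq I$. Let $\tilde p$ be the integral (2) taken over all of $\mathbb R^r$. Its integrand has modulus at most $e^{-s|\xi|^2/2}$, and $s\rho^2\ge m^{0.24}$. Therefore
$$|p-\tilde p|\le(\pi s)^{-r/2}e^{-s\rho^2/4}\le\exp(-m^{0.2}).\tag{9}$$

With $u=z-a$, the integrand equals $\exp(-\mathrm i\langle\xi,u\rangle-\xi^TJ\xi/2)\,R(\xi)$, where
$$R(\xi)=\prod_j(1+t_j)e^{-t_j+t_j^2/2},\qquad t_j=\mathrm i\langle\xi,v_j\rangle .$$
Extend these expressions bilinearly to complex $\xi$. The integrand is entire and has Gaussian decay in horizontal strips. We may thus replace $\xi$ by $\xi-\mathrm i\zeta$ for any real vector $\zeta$.

For complex $t$, the bound $|1+t|\le\exp(\operatorname{Re}t+|t|^2/2)$ gives $|(1+t)e^{-t+t^2/2}|\le e^{(\operatorname{Re}t)^2}$. Hence
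$$|R(\xi-\mathrm i\zeta)|\le\exp(\zeta^TS\zeta)\qquad\text{for all real }\xi,\zeta.\tag{10}$$

*Case $|u|\ge m^{0.09}$.* Take $\zeta=u/2$. By (10) and $J/2+S\preceq I$, the shifted integrand has modulus at most $\exp(-|u|^2/4-s|\xi|^2/2)$. Thus
$$|\tilde p(z)|\le s^{-r/2}e^{-|u|^2/4}.\tag{11}$$
The same bound holds for $g(z)$, so $|\tilde p(z)-g(z)|\le\exp(-m^{0.17})$.

*Case $|u|<m^{0.09}$.* Take $\zeta=J^{-1}u$, so that $|\zeta|\le m^{0.1}$. The terms linear in $\xi$ cancel in the exponent, leaving
$$\tilde p(z)=g(z)\,E\,R(\Xi-\mathrm i\zeta),\qquad\Xi\sim\mathcal N(0,J^{-1}).$$
When $|\Xi|\le\rho$, we have $|t_j|\le2\rho m^{-0.45}\le1/2$ and $\sum_j|t_j|^2\le2\rho^2$. Taylor's formula then gives
$$|\log R|\le\sum_j|t_j|^3\le4m^{-0.075}.$$
The event $|\Xi|>\rho$ has probability at most $2^{r/2}e^{-s\rho^2/4}\le2^{r/2}\exp(-m^{0.24}/4)$. On that event, (10) gives $|R|\le\exp(m^{0.2})$. Consequently $|E\,R-1|\le m^{-1/20}$.

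The two cases and (9) prove the pointwise bound in (ii).

Finally, Fourier inversion gives $\int_{\mathbb R^r}\tilde p=1$. Since $|a|\le m^{0.55}$, every $z\notin Z$ has $|u|\ge m/2$, and (11) gives $\int_{Z^c}|\tilde p|\le e^{-m}$. Together with (9),
$$\Big|\int_Zp-1\Big|\le e^{-m}+(2m)^r\exp(-m^{0.2})\le\nu_0 .\qquad∎$$
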